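\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Latency Limit of Sparse Analog-to-Spike Conversion with Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without leakage, integrate-and-fire causally produces a sparsest spike train in the Alexiewicz ball of radius $\vartheta$. We determine how much of this property survives a leakage $\alpha>0$, for bounded signals in continuous time and arbitrary $\vartheta$-accurate encoders that may look ahead by a time $\tau$. The critical radius of the comparison ball is $\vartheta\,(1-\frac12e^{-\alpha\tau})$. Above it, for a sufficiently large amplitude bound, every deterministic encoder fires forever on some signal that needs at most one spike. Below it, a deterministic encoder stays within a factor of the optimum that depends on the amplitude bound but not on the duration. Randomization removes this limit for signals fixed in advance: at radius $(1-\varepsilon)\vartheta$ the best expected factor is $\Theta(\log(1/\varepsilon))$, for every fixed $\tau\ge0$ and every fixed amplitude bound of at least $6\alpha\vartheta$. For a fixed amplitude bound and a fixed radius below $\vartheta$, long latency gives the deterministic factor $1+O(1/\tau)$.
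\end{abstract}

\section{Introduction}
An event-based sensor spends energy on every spike, so it should emit no more spikes than its accuracy requires. Moser and Lunglmayr~\cite{ML24} made this precise by measuring accuracy in the Alexiewicz norm~\cite{Alex48,ML24b}. They showed that integrate-and-fire (IF) with threshold $\vartheta$ has minimal $l_1$-norm among all spike trains in the open ball of radius $\vartheta$ around the signal; see also~\cite{MWL25}. For leaky integrate-and-fire (LIF) they gave an example in which LIF keeps firing although one spike would do, together with experiments in which such failures are rare. Their example concerns one encoder, and it compares spike trains of equal accuracy. It leaves open whether sparsity can be rescued by a different encoder, by a short delay, or by comparing only with slightly more accurate spike trains.

In this paper we allow all three, and find the exact trade-off for bounded signals in continuous time. Let a deterministic encoder with accuracy $\vartheta$ see the signal a time $\tau$ ahead. For every amplitude bound, such an encoder can compete up to a constant factor with the sparsest spike train of any given accuracy below
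\begin{equation}\label{eq:critical}
\vartheta\,\bigl(1-\tfrac12\,e^{-\alpha\tau}\bigr).
\end{equation}
Above this value, once the amplitude bound is large enough, every such encoder can be made to fire forever on a signal that needs at most one spike. The limit is due to determinism: a causal encoder that tosses coins is competitive in expectation at every radius below $\vartheta$. Both findings come from reading a filtered spike train modulo $\vartheta$. Leakage makes this phase drift, and the encoder can choose between two drift velocities.

Outside spike coding, the closest work is the online tracking problem of Yi and Zhang~\cite{YZ09}, where a function is followed within a given error by few messages and logarithmic competitive ratios arise. A message there sets the tracked value freely, whereas a spike cannot change the phase at all. Our randomized lower bound adapts their nested-interval idea and uses Yao's averaging argument~\cite{Yao77}. Our deterministic lower bound borrows delay compensation from Smith's predictor~\cite{Smith57}. Comparing with a handicapped optimum goes back to Sleator and Tarjan~\cite{ST85}, and factors $1+O(1/\tau)$ under lookahead are known for convex problems with switching costs~\cite{LLWA12}. Persistent output on vanishing input is studied for sigma-delta modulators in~\cite{Ward10}, and delayed firing in clocked networks in~\cite{Yan26}. Our proofs use none of these results.

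The paper is organized as follows. Section~\ref{s:prelim} defines encoders with latency. Section~\ref{s:phase} studies the phases that an encoder can reach and builds an encoder that returns to rest. Section~\ref{s:limit} establishes the limit~\eqref{eq:critical}. Section~\ref{s:general} treats randomization and long latency. The longer proofs are in Appendices A--C.

\section{Mathematical Preliminaries}\label{s:prelim}
For a leakage $\alpha>0$ put
\[
Af(t):=\int_0^te^{-\alpha(t-r)}f(r)\,dr,\qquad \|f\|_{A}:=\sup_{t\ge0}|Af(t)|.
\]
This is the weighted Alexiewicz norm. A spike train is a sum $s=\sum_ks_k\,\delta(t-t_k)$ with $s_k\in\vartheta\Z$ and finitely many $t_k$ in each bounded interval. By rescaling time and amplitude we assume
\[
\alpha=\vartheta=1.
\]
Thus a time $\tau$, a radius $\rho$ and an amplitude bound $M$ correspond to $\tau/\alpha$, $\rho\vartheta$ and $M\alpha\vartheta$ in the original units.

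For $M\ge1$ let $\F_M$ be the set of measurable $f:[0,\infty)\to[-M,M]$. We write
\[
y:=Af,\qquad x:=As,\qquad z:=y-x
\]
for the filtered signal, the \emph{trace} of $s$, and the error. A spike at time $t$ is included in $x(t)$. We have $|y|\le M$ and $y'=f-y$. Between spikes, $x'=-x$ and $z'=f-z$.

Put $\|s\|_I:=\sum_{t_k\in I}|s_k|$ and $\|s\|_1:=\|s\|_{[0,\infty)}$. We call this the number of spikes, counting amplitudes as multiplicities. If a construction emits several spikes at one instant, they are added, which cannot increase this number. The benchmark at radius $\rho$ is
\[
N_\rho(f,T):=\min\bigl\{\|s\|_{[0,T]}:\ |y-x|\le\rho\text{ on }[0,T]\bigr\},
\]
with $\min\emptyset=\infty$. The same minimum over the whole half-line is denoted by $N_\rho(f)$, so $N_\rho(f,T)\le N_\rho(f)$.

An \emph{encoder with latency} $\tau\ge0$ is a map $Q$ from $\F_M$ to spike trains that satisfies (i) and (ii) below. We ask when (iii) can be achieved as well.
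\begin{itemize}
\item[(i)] {\bf Latency Condition.} If $f=g$ on $[0,t+\tau]$, then $Qf=Qg$ on $[0,t]$.
\item[(ii)] {\bf Accuracy Condition.} $\|f-Qf\|_A\le1$ for all $f\in\F_M$.
\item[(iii)] {\bf Sparsity with Factor $C$ at Radius $\rho$.} $\|Qf\|_{[0,T]}\le C\,N_\rho(f,T+\tau)$ for all $f\in\F_M$ and $T\ge0$.
\end{itemize}
The case $\tau=0$ is causality, and LIF is an example. Positive latency can be realized by transmitting time-stamped spikes with delay $\tau$. Our lower bounds allow equality in (ii), while all encoders that we construct satisfy the strict inequality required in~\cite{ML24}. They may depend on $M$, $\rho$ and $\tau$.

A \emph{randomized} encoder is a probability distribution over encoders. In (iii) its spike count is replaced by the expectation, with $f$ fixed before the random choices.

We will often use that traces fade. For $0<\kappa<1$ put $\ell:=1+\ln((M+1)/\kappa)$. As long as $|z|\le1$ we have $|x|\le M+1$, and hence
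\begin{equation}\label{eq:fade}
\text{no spike in }(t-\ell,t]\quad\Longrightarrow\quad|x(t)|<\kappa .
\end{equation}
Given $\rho<1$ and $\kappa$, call $t$ \emph{loud} if $|y(t)|\ge\rho+\kappa$. By~\eqref{eq:fade}, a train with error at most $\rho$ has a spike in $(t-\ell,t]$ for every loud $t$.

\section{Spike Trains Modulo the Threshold}\label{s:phase}
Integrating $x'+x=s$ gives
\begin{equation}\label{eq:phase}
x(t)+\int_0^tx(r)\,dr\in\Z .
\end{equation}
So the \emph{phase} $x\bmod1$ is continuous and moves with velocity $-x$. Typically two representatives of the phase lie within distance $1$ of $y$, one below and one above. The encoder selects one of them by spiking, and thereby selects the velocity.

\subsection{Geometry of the Reachable Phases}
Always selecting the same side could require infinitely many spikes, so we add a small hysteresis. Put
\[
\eta:=\frac1{32(M+1)},\qquad R:=32(M+1)^2 .
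\]
Suppose a train has been constructed up to time $t_0$ and has error $z(t_0)\in\{\pm\frac14,\pm\frac34\}$. We define two continuations. The \emph{positive sweep} first emits at most one unit spike to get $z\in\{\frac14,\frac34\}$. It then emits $+1$ whenever $z$ reaches $1-\eta$, and $-1$ whenever $z$ reaches $-2\eta$. The \emph{negative sweep} is its mirror image. Both are causal and keep $|z|\le1-\eta$.

\begin{lemma}\label{lem:sweep}
Let $u\ge0$. Each sweep emits at most $2+Ru$ spikes in $[t_0,t_0+u]$. For the trace $x^*$ of any spike train, at least one of the two sweeps satisfies
\[
\dist\bigl(x(t)-x^*(t),\Z\bigr)\le\tfrac12e^{-u}\qquad\text{for some }t\in[t_0,t_0+u].
\]
\end{lemma}

\begin{proof}
Between spikes $|z'|\le M+1$. After each spike the error has distance at least $\eta$ from both trigger levels. Hence spikes are at least $\eta/(M+1)=1/R$ apart, which gives the count.

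Let $x^\pm$ and $z^\pm$ belong to the two sweeps, and put
\[
d:=x^--x^+=z^+-z^-,\qquad w(t):=\int_{t_0}^td(r)\,dr .
\]
Then $d(t_0)=1$ and $d\ge-4\eta$, and $d\in\Z-w$ by~\eqref{eq:phase}. Neither sweep fires in $(t_0,t_0+7\eta]$, because $7\eta(M+1)<\frac14-\eta$. On this interval $w(t)=1-e^{-(t-t_0)}$, and so $w(t_0+7\eta)>4\eta$. While $4\eta<w<1$, the conditions $d\in\Z-w$ and $d\ge-4\eta$ force $w'=d\ge1-w>0$. Therefore $w(t)\ge1-e^{-(t-t_0)}$ until $w$ reaches $1$. In particular,
\begin{equation}\label{eq:arc}
\max_{[t_0,t_0+u]}w\ \ge\ 1-e^{-u}.
\end{equation}

The functions $\varphi^\pm(t):=-\int_0^t(x^\pm-x^*)$ are continuous and congruent to $x^\pm-x^*$ modulo $1$. They agree at $t_0$, and $\varphi^+-\varphi^-=w$. If both kept a distance greater than $\frac12e^{-u}$ from $\Z$ on $[t_0,t_0+u]$, they would stay in one open interval of length $1-e^{-u}$. This contradicts~\eqref{eq:arc}.
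\end{proof}

Thus in time $u$ the sweeps cover the circle of phases up to a gap of length at most $e^{-u}$. Lookahead is needed only to tell which sweep will approach the target.

\subsection{An Encoder that Returns to Rest}\label{ss:rest}
Fix $u\ge0$ and $0<\rho<1-\frac12e^{-u}$, and put $\kappa:=\frac12(1-\rho-\frac12e^{-u})$. The encoder starts at rest and works in cycles.
\begin{itemize}
\item {\bf Rest.} Emit nothing until the first loud time. Then start a cycle with the stage Track.
\item {\bf Track.} Emit at most one unit spike to get $|z|\le\frac12$. Then emit $\operatorname{sgn}(z)$ whenever $|z|$ reaches $\frac34$. The first such spike that comes more than $1+u$ after the start of the cycle ends this stage.
\item {\bf Sweep.} Choose one of the two sweeps and follow it until $\dist(x,\Z)\le\frac12e^{-u}$. If that time is not loud, emit the integer that gives $|x|\le\frac12e^{-u}$ and go to Rest. If it is loud, start a new cycle. If no such time occurs within $u$ time units, the sweep has \emph{failed}, and a new cycle starts.
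\end{itemize}

\begin{lemma}\label{lem:cycle}
For any choice of sweeps the output $s$ satisfies $\|f-s\|_A<1$, and each cycle contains at most $2R(1+u)$ spikes. At most $\bigl(1+\frac{\ell}{1+u}\bigr)N_\rho(f,T)$ cycles start at a loud time in $[0,T]$. Every other cycle follows a failed sweep.
\end{lemma}

\begin{proof}
At rest $|z|\le\rho+\kappa+\frac12e^{-u}=1-\kappa$, and in the other stages $|z|\le1-\eta$.

In the stage Track, the spikes triggered at level $\frac34$ are at least $1/(2M+2)$ apart, so this stage contains at most $3+2(M+1)(1+u)$ spikes. The sweep contains at most $2+Ru$. The spike that leads to Rest has modulus at most $1$, since the errors before and after it lie in $(-1,1)$. The sum is at most $2R(1+u)$.

Take a train attaining $N_\rho(f,T)$, if this is finite. Every loud time in $[0,T]$ lies in $[t^*,t^*+\ell)$ for one of its spike times $t^*$. Cycles start at least $1+u$ apart, so each such interval contains at most $1+\ell/(1+u)$ starts. The last claim holds by construction.
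\end{proof}

\section{The Latency Limit of Deterministic Encoders}\label{s:limit}
Lemma~\ref{lem:sweep} may leave a gap of length $e^{-\tau}$ at the horizon of the encoder. The main result says that a suitable signal keeps essentially this gap open forever, with a silent spike train at its center.

\begin{theorem}[Latency Limit]\label{th:limit}
Let $\tau\ge0$, $0<\rho<1$ and $\rho_\tau:=1-\frac12e^{-\tau}$.
\begin{itemize}
\item[(a)] Let $\rho>\rho_\tau$, $h:=(\rho-\rho_\tau)/25$ and $M\ge1+h^{-2}$. For every deterministic encoder $Q$ on $\F_M$ with latency $\tau$ there is an $f\in\F_M$ with
\[
N_\rho(f)\le1\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\|Qf\|_{[0,T]}}{T}\ge\frac1h .
\]
\item[(b)] Let $\rho<\rho_\tau$ and $M\ge1$. There is a deterministic encoder on $\F_M$ with latency $\tau$ that is sparse at radius $\rho$ with factor
\[
64(M+1)^2\Bigl(2+\tau+\ln\frac{2(M+1)}{\rho_\tau-\rho}\Bigr).
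\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix A. For (b), use the encoder of Section~\ref{ss:rest} with $u=\tau$. At the start of each sweep the next $\tau$ time units of the signal are known. By Lemma~\ref{lem:sweep} with $x^*=0$, the encoder can choose a sweep that does not fail. Lemma~\ref{lem:cycle} then gives $\|Qf\|_{[0,T]}\le2R(1+\tau+\ell)\,N_\rho(f,T)$ with $\kappa=(\rho_\tau-\rho)/2$.
\end{proof}

The mechanism behind (a) is as follows. Let $w$ be the deviation of the encoder's phase from the point opposite to the phase of a silent train. Its choice of representative acts as a control $\xi=\pm\frac12$, and the signal acts as a second control $g$, in the equation $w'=-w-\xi+g$. The signal can react to $\xi$ only after the delay $\tau$. With $g(t)=e^{-\tau}\xi(t-\tau)$ it cancels everything the encoder did more than $\tau$ ago, and so $|w|\le\frac12(1-e^{-\tau})$. The two phases then stay $\frac12e^{-\tau}$ apart. This exceeds the margin $1-\rho$, so every full oscillation of the filtered signal around the silent trace costs the encoder a spike.

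\begin{corollary}[Latency Required for a Given Margin]
Let $\alpha>0$ and $0<\varepsilon<\frac12$, and compare at radius $(1-\varepsilon)\vartheta$. In the original units, a latency greater than
\[
\frac1\alpha\,\ln\frac1{2\varepsilon}
\]
allows a deterministic encoder with a finite sparsity factor for every amplitude bound. A smaller latency allows none once the amplitude bound is large enough, even if an additive constant is permitted in (iii).
\end{corollary}

For instance, a margin of one percent requires $\ln50\approx3.9$ membrane time constants. For fixed latency the radius~\eqref{eq:critical} tends to $\vartheta/2$ as $\alpha\to0$, whereas at $\alpha=0$ IF is optimal in the full open ball~\cite{ML24}. In this sense the extremal sparsity of IF is not the limit of a corresponding property of leaky encoders.

\section{Sparsity under Randomization and Long Latency}\label{s:general}
The signal in Theorem~\ref{th:limit}(a) is built from the responses of the encoder. This is essential, because the choice between two sweeps can be left to a coin.

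\begin{theorem}[Sparsity of Randomized Encoders]\label{th:random}
Let $0<\varepsilon<1$.
\begin{itemize}
\item[(a)] For every $M\ge1$ there is a causal randomized encoder on $\F_M$ that is sparse at radius $1-\varepsilon$ with factor $O\bigl(M^2\log(2M/\varepsilon)\bigr)$. The implied constant is absolute.
\item[(b)] Let $M\ge6$, $\tau\ge0$ and $\varepsilon<\frac14$. For every randomized encoder $Q$ on $\F_M$ with latency $\tau$ there is an $f\in\F_M$ with
\[
N_{1-\varepsilon}(f)\le1\qquad\text{and}\qquad\mathbb E\,\|Qf\|_1\ge\frac{\ln(1/(4\varepsilon))}{2\tau+6}-\frac12 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix B. For (a), use the encoder of Section~\ref{ss:rest} with $\rho=1-\varepsilon$ and $u=\ln(1/\varepsilon)$, so that $\kappa=\varepsilon/4$. Choose each sweep by a fresh fair coin. The encoder is causal, and by Lemma~\ref{lem:sweep} each sweep fails with conditional probability at most $\frac12$.

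Let $Z\le T+1$ be the number of cycles started in $[0,T]$, and $Z'$ the number of these whose sweep fails. Whether a cycle starts by time $T$ is decided before its coin is tossed, so $\mathbb EZ'\le\frac12\mathbb EZ$. By Lemma~\ref{lem:cycle},
\[
Z\le\Bigl(1+\frac{\ell}{1+u}\Bigr)N_\rho(f,T)+Z' .
\]
Hence $\mathbb E\|Qf\|_{[0,T]}\le2R(1+u)\,\mathbb EZ\le4R(1+u+\ell)\,N_\rho(f,T)$.
\end{proof}

For fixed $M\ge6$ and $\tau$, the best randomized factor is therefore $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. In particular, against the full open ball used in~\cite{ML24}, no encoder with finite latency has a finite factor, whether it is randomized or not.

The factors obtained so far are large. With more latency the loss can be made arbitrarily small. The proof is given in Appendix C.

\begin{theorem}[Almost Extremal Sparsity]\label{th:long}
For every $M\ge1$ and $0<\rho<1$ there is a constant $C_0=C_0(M,\rho)$ with the following property. For every $\tau\ge C_0$ there is a deterministic encoder on $\F_M$ with latency $\tau$ that is sparse at radius $\rho$ with factor $1+C_0/\tau$.
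\end{theorem}

\section{Conclusion}
For bounded signals in continuous time, we determined how far the sparsity guarantee of IF can be extended to positive leakage. At equal accuracy it cannot be extended, even up to a constant factor, by any encoder with finite latency once the amplitude bound reaches $6\alpha\vartheta$. For deterministic encoders and arbitrary amplitude bounds, the largest comparison radius has supremum $\vartheta(1-\frac12e^{-\alpha\tau})$. Randomization replaces latency at a logarithmic price, and long latency brings the factor close to one. We have not decided the case $\rho=\rho_\tau$, the best dependence on $M$, or whether the rate $1/\tau$ in Theorem~\ref{th:long} is optimal. Our constructions use free spike times and do not cover the discrete-time model.

\section*{Appendix A: Proof of Theorem~\ref{th:limit}(a)}
Note that $h<1/50$. Put
\[
D:=\tau+h,\qquad\gamma:=e^{-D},\qquad\rho_0:=\rho-h .
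\]
Since $\gamma\ge e^{-\tau}-h$ and $\frac12(1-e^{-\tau})=\rho-\frac12-25h$, we have
\begin{equation}\label{eq:room}
\tfrac12(1-\gamma)+22h<\rho_0-\tfrac12 .
\end{equation}
We shift the time axis so that signals and spike trains begin at $-h$. The letters $x$ and $z$ refer to $Qf$. Define
\[
\xi(t):=\begin{cases}0,&t<0,\\ \frac12,&t\ge0,\ z(t)>0,\\ -\frac12,&t\ge0,\ z(t)\le0,\end{cases}
\qquad\qquad g(t):=\gamma\,\xi(t-D).
\]
On the slot $I_j:=[jh,(j+1)h)$, $j\ge0$, the function $g$ depends only on values of $z$ before time $jh-\tau$. By the Latency Condition these depend only on $f$ before time $jh$. We may therefore use $g|_{I_j}$ to define $f|_{I_j}$ recursively.

\paragraph{The signal.}
On $[-h,0]$ let $y$ rise linearly from $0$ to $\frac12$.

In the \emph{first stage}, which begins at time $0$, put $f:=g$. Consider $v_0:=y$ and $v_1:=y-e^{-t}$. They are the errors of the empty train and of the train with one unit spike at time $0$. Both satisfy $v_i'=g-v_i$, with $v_0(0)=\frac12$, $v_1(0)=-\frac12$ and $|g|\le\frac12$. Hence $|v_i|\le\frac12$ and $|v_i'|\le1$.

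The first stage ends at the first grid time $t_*=jh$ at which $|v_i|\le h$ for some $i$. Since $v_i$ moves by at most $h$ per slot, we have $v_0>h$ and $v_1<-h$ at all earlier grid times. As $v_0-v_1=e^{-t}$ tends to $0$, the time $t_*$ is finite. Let $s^*$ be the train belonging to this $i$, and $x^*$ its trace.

In the \emph{second stage}, $t\ge t_*$, put
\[
y:=b+\rho_0\sigma,\qquad b(t):=y(t_*)\,e^{-(t-t_*)} .
\]
On each slot the continuous function $\sigma$ starts at $0$, rises to $1$, stays there for a time $p_+$, falls to $-1$, stays there for a time $p_-$, and returns to $0$. The three ramps have slopes $\pm h^{-2}$. They have total length $4h^2$ and total integral $0$. We choose
\[
p_++p_-=h-4h^2,\qquad p_+-p_-=\int_{I_j}g .
\]
Both $p_\pm$ are positive, because $|\int_{I_j}g|\le h/2$. Moreover $\int_{I_j}\sigma=\int_{I_j}g$.

In the second stage $f=\rho_0(\sigma+\sigma')$, so $|f|\le1+h^{-2}$. This bound also holds earlier, so $f\in\F_M$. We have $|y-x^*|\le\frac12$ up to time $t_*$, and $|y-x^*|\le h+\rho_0=\rho$ afterwards. Thus $N_\rho(f)\le1$.

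\paragraph{The phase equation.}
In the first stage put $b:=y$ and $\sigma:=0$. For $t\ge0$ define
\[
d:=b-x,\qquad w(t):=b(t)-\tfrac12+\int_{-h}^tx(r)\,dr,\qquad G:=b'+b+\sigma .
\]
Then $G=g$ in the first stage and $G=\sigma$ in the second. The function $w$ is continuous, and
\[
w'=G-\sigma-d,\qquad z=d+\rho_0\sigma,\qquad d-w\in\tfrac12+\Z,
\]
where the last relation is~\eqref{eq:phase}. Since $|x|\le\frac32$ on $[-h,0]$, we have $|w(0)|\le\frac32h$.

We claim that
\begin{equation}\label{eq:d}
|w|<\rho_0-\tfrac12\ \text{ and }\ \sigma\in\{0,\pm1\}\quad\Longrightarrow\quad d=w+\xi-\sigma .
\end{equation}
Indeed, $k:=d+\sigma-w$ lies in $\frac12+\Z$, and
\[
|z-k|=|w-(1-\rho_0)\sigma|<\tfrac12 .
\]
Now $|z|\le1$ forces $k=\pm\frac12$, and $z$ has the sign of $k$. So $k=\xi$.

As long as $|w|<\rho_0-\frac12$, it follows that
\[
w'=-w-\xi+G+E,\qquad E:=w+\xi-\sigma-d,
\]
where $E$ vanishes outside the ramps of $\sigma$. On the ramps $|E|\le4$, because $|d|\le2$.

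\paragraph{The gap never closes.}
By~\eqref{eq:room}, $|w(0)|<\rho_0-\frac12$. Suppose that $t$ is the first time with $|w(t)|=\rho_0-\frac12$. Then
\[
w(t)=e^{-t}w(0)+\int_0^te^{-(t-r)}\bigl[(g-\xi)+(G-g)+E\bigr](r)\,dr .
\]
We bound the three integrals separately. Since $\gamma e^D=1$, the delayed term cancels the older part of $\xi$:
\[
\Bigl|\int_0^te^{-(t-r)}(g-\xi)\,dr\Bigr|=\Bigl|\int_{\max(0,t-D)}^te^{-(t-r)}\xi\,dr\Bigr|\le\tfrac12(1-\gamma).
\]
The primitive $\int_0^r(G-g)$ vanishes at all grid times, so its modulus is at most $\frac32h$. Integration by parts bounds the second integral by $3h$. Finally, $\int_{I_j}|E|\le16h^2$ on the part of each slot before $t$, so the third integral has modulus at most
\[
16h^2\Bigl(1+\frac1{1-e^{-h}}\Bigr)\le16h^2\Bigl(2+\frac1h\Bigr)\le17h .
\]
Altogether $|w(t)|\le\frac12(1-\gamma)+22h$, which contradicts~\eqref{eq:room}. Hence $|w|<\rho_0-\frac12$ for all times.

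By~\eqref{eq:d}, we now have $d<0$ where $\sigma=1$, and $d>0$ where $\sigma=-1$. In the second stage $d'=-d$ between spikes, so $d$ cannot change sign without a spike. Thus $Qf$ has a spike in every slot of the second stage.\hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{th:random}(b)}
Put $\rho:=1-\varepsilon$, $p(t):=e^{-(t-2)}$ and $t_j:=2+j(\tau+1)$. Let $n\ge0$ be the largest integer with $(3e^{\tau+1})^n<1/(4\varepsilon)$. Then
\[
n\ge\frac{\ln(1/(4\varepsilon))}{\tau+3}-1 .
\]
Let $J_0:=[\frac12,1]$. For $j=1,\dots,n$ let $J_j$ be the left or the right third of $J_{j-1}$, according to independent fair coins. These two thirds have distance $\frac12\,3^{-j}$.

Let $y$ rise linearly to $\frac12$ on $[0,1]$. Afterwards let $y=\frac12$, except on the intervals $[t_j-1,t_j]$, $1\le j\le n$. There we put $y:=(1-\psi_j)\frac12+\psi_j\,y_j$, where $\psi_j$ is the symmetric tent function of height $1$ on this interval and
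\[
y_j:=\begin{cases}(\min J_j)\,p+\rho&\text{if $J_j$ is the right third},\\ (\max J_j)\,p-\rho&\text{if $J_j$ is the left third}.\end{cases}
\]
We have $|y|\le2$ and $|y'|\le4$, so $f=y+y'\in\F_6$.

Take $a\in J_n$. A unit spike at time $2+\ln a\in[1,2]$ has a trace with values in $[0,1]$ that equals $ap(t)$ for $t\ge2$. This trace is within $\frac12$ of $y$ outside the intervals $[t_j-1,t_j]$. On the $j$th interval, $y$ lies between $\frac12$ and $y_j$. Since $a\in J_j$, we have $\frac12\le y_j\le ap+\rho$ for a right third and $ap-\rho\le y_j\le\frac12$ for a left third. Hence the error is at most $\rho$, and $N_\rho(f)\le1$.

Now fix a deterministic encoder and the first $j-1$ coins. Its output on $[0,t_{j-1}]$ is then determined, because $t_{j-1}+\tau=t_j-1$. If it does not fire in $(t_{j-1},t_j]$, its trace there is $cp(t)$, with a constant $c$ that does not depend on the $j$th coin. At the time $t=t_j-\frac12$, the Accuracy Condition requires
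\[
cp(t)\ge(\min J_j)\,p(t)-\varepsilon\ \text{ for the right third},\qquad
cp(t)\le(\max J_j)\,p(t)+\varepsilon\ \text{ for the left third}.
\]
These requirements are incompatible, since $\frac12\,3^{-j}p(t)\ge\frac12(3e^{\tau+1})^{-j}>2\varepsilon$. So the encoder fires in $(t_{j-1},t_j]$ with probability at least $\frac12$.

Its expected number of spikes is therefore at least $n/2$. Averaging over the randomness of $Q$, we find that one of the $2^n$ signals satisfies $\mathbb E\|Qf\|_1\ge n/2$.\hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{th:long}}
Put $\kappa:=(1-\rho)/5$, let $\ell$ be as in~\eqref{eq:fade}, and set
\[
u:=\ln\frac1{2\kappa},\qquad K:=\lceil4+Ru\rceil,\qquad\Lambda:=2K\ell+2,\qquad C_0:=12K\Lambda .
\]
Note that $\Lambda\ge\ell+u$. A continuation of a spike train is called \emph{valid} if it keeps $|z|\le\max(1-\eta,1-\kappa)$. Its \emph{cost} is the number of spikes that it adds.

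\begin{lemma}[Steering]\label{lem:steer}
Suppose that a train has a valid error at time $a$, and that the trace $x^*$ of $s^*$ satisfies $|y-x^*|\le1-2\kappa$ on $[a,b]$. Then there is a valid continuation on $[a,b]$ of cost at most $K+\|s^*\|_{(a,b]}$. If $s^*=0$ and $b-a\ge\Lambda$, it can be chosen with $|x(b)|\le\kappa$.
\end{lemma}

\begin{proof}
Emit at most one unit spike to get $|z|\le\frac12$, and wait until $|z|=\frac34$. Then follow the sweep provided by Lemma~\ref{lem:sweep}. Within time $u$ it reaches $\dist(x-x^*,\Z)\le\kappa$. An integer spike then gives $|x-x^*|\le\kappa$; its modulus is at most $1$, because both errors lie in $(-1,1)$. From there on copy the spikes of $s^*$, which keeps $|x-x^*|\le\kappa$. Stop at $b$, whichever step has been reached. The cost before copying is at most $4+Ru$.

If $s^*=0$ and the wait lasts $\ell$ time units, then $|x|<\kappa$ by~\eqref{eq:fade}, and we stay silent up to $b$. In either case $|x|\le\kappa$ from time $a+\ell+u$ on.
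\end{proof}

\paragraph{The encoder.}
Let $\tau\ge C_0$. Call a time $m\ge\Lambda$ a \emph{pause} if $|y|\le\rho+\kappa$ on $[m-\Lambda,m+\Lambda]$. The encoder works in consecutive blocks $[a,b]$, starting from $a=0$.
\begin{itemize}
\item If $[a+2\Lambda,a+\tau-\Lambda]$ contains a pause, let $b$ be the first one. Emit a cheapest valid continuation on $[a,b]$ with $|x(b)|\le\kappa$.
\item Otherwise let $b:=a+\tau$, and call $b$ a \emph{forced cut}. Emit a cheapest valid continuation on $[a,b]$.
\end{itemize}
Such continuations exist: use the firing rule of the stage Track, followed in the first case by Lemma~\ref{lem:steer} with $s^*=0$ on $[b-\Lambda,b]$. The minima are attained because costs are integers. Ties are broken by a fixed rule that depends only on the state at $a$ and on $y|_{[a,a+\tau]}$. So the latency is $\tau$, and the Accuracy Condition holds strictly.

\paragraph{The cost of a block.}
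Fix $T$, and let $s^*$ attain $N_\rho(f,T+\tau)$, which we may assume to be finite. Consider a block with $a\le T$. Put $c^*:=\|s^*\|_{(a,b]}$, including a spike at time $0$ if $a=0$. We claim that
\begin{equation}\label{eq:block}
\text{the cost of the block is at most }\begin{cases}c^*+2K&\text{if $a$ is a forced cut},\\ c^*&\text{otherwise.}\end{cases}
\end{equation}
It suffices to exhibit one continuation of this cost. We use the following alternative, obtained by applying~\eqref{eq:fade} to $2K$ consecutive pieces of length $\ell$:
\begin{itemize}
\item[$(*)$] On an interval $(t,t+\Lambda-2]\subset[0,T+\tau]$, either $s^*$ has at least $2K$ spikes, or $|x^*|<\kappa$ at some time.
\end{itemize}

\emph{Case 1: $a$ is a forced cut.} Steer towards $s^*$ by Lemma~\ref{lem:steer}. If $b$ is a pause, switch at time $b-\Lambda$ to steering towards the empty train. The cost is at most $c^*+2K$.

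\emph{Case 2: $a$ is a pause and $\|s^*\|_{(a,a+\Lambda]}\ge2K$.} Stay silent until $a+\Lambda$. This is valid because $|x(a)|\le\kappa$. Then proceed as in Case~1, noting that $a+\Lambda\le b-\Lambda$. The $2K$ spikes that were skipped pay for both steerings.

\emph{Case 3: all other blocks.} If $a=0$, copy $s^*$ from the start. Otherwise $a$ is a pause, and $(*)$ gives a time in $(a,a+\Lambda]$ with $|x^*|<\kappa$. Stay silent until then, and copy $s^*$ afterwards. While copying, $|x-x^*|\le2\kappa$, so the continuation is valid. If $b$ is a forced cut, copy up to $b$.

If $b$ is a pause, apply $(*)$ to $(b-\Lambda,b-2]$. If $s^*$ has at least $2K$ spikes there, stop copying at $b-\Lambda$ and steer towards the empty train at cost at most $K$. Otherwise stop copying at a time in this interval with $|x^*|<\kappa$, and stay silent. Then $|x|\le3\kappa$, so $|z|\le\rho+4\kappa=1-\kappa$ and $|x(b)|\le3\kappa e^{-2}<\kappa$. In each case the cost is at most $c^*$. This proves~\eqref{eq:block}.

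\paragraph{Paying for forced cuts.}
Suppose that a block ends in a forced cut, and let $(t,t+3\Lambda]\subset(a,b]$. Since $t+2\Lambda$ is not a pause, there is a loud time in $[t+\Lambda,t+3\Lambda]$. As $\ell\le\Lambda$, the train $s^*$ has a spike in $(t,t+3\Lambda]$. Hence this block has
\[
c^*\ge\Bigl\lfloor\frac{\tau}{3\Lambda}\Bigr\rfloor\ge\frac{\tau}{6\Lambda}.
\]
The surcharge $2K$ of the next block in~\eqref{eq:block} is therefore at most $(C_0/\tau)\,c^*$. All blocks with $a\le T$ end by time $T+\tau$. Summing over them gives
\[
\|Qf\|_{[0,T]}\le\Bigl(1+\frac{C_0}{\tau}\Bigr)N_\rho(f,T+\tau).\tag*{$\square$}
\]

\end{document}
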